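\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{algorithm}[theorem]{Algorithm}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\N}{\mathbb{N}}
\newcommand{\HH}{\mathcal{H}}
\DeclareMathOperator{\gr}{Gr}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\id}{Id}

\title{A short convergence proof for the inertial hybrid
proximal-extragradient algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.} We give a short and self-contained proof of the
theorem of Bo\c{t} and Csetnek on the weak convergence of the inertial hybrid
proximal-extragradient algorithm. The amount by which the iterates violate a
Fej\'er inequality is shown to satisfy a first-order recursive inequality. As a
result, one telescoping estimate with nonnegative terms gives both the
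summability of the squared residuals and the convergence of the distances to
each solution. No auxiliary lemma on real sequences is needed. Two hypotheses of
the original theorem, the monotonicity of the inertial parameters and the
restriction on the initial data, turn out to be superfluous.

\section{Introduction}

Let $T$ be a maximally monotone operator on a real Hilbert space. The basic
method for solving the inclusion $0\in Tx$ is the proximal point algorithm
\cite{rock}, and this note concerns two of its modifications. The
\emph{hybrid proximal-extragradient algorithm} of Solodov and Svaiter \cite{ss}
allows the proximal subproblems to be solved up to a relative error. The
\emph{inertial proximal point algorithm} of Alvarez and Attouch \cite{alv,aa}
adds a term $\alpha_k(x^k-x^{k-1})$ to the current iterate $x^k$ before the
proximal step is taken. Bo\c{t} and Csetnek combined the two features in one
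scheme and proved its weak convergence \cite[Theorem 6]{bc}.

The difficulty caused by inertia is that, for a zero $z$ of $T$, the sequence
$\varphi_k=\|x^k-z\|^2$ need not decrease. The proof in \cite{bc} first derives
an inequality between $\varphi_{k+1}$, $\varphi_k$ and $\varphi_{k-1}$. Following
\cite{aa}, it then proceeds in three stages.
\begin{itemize}
\item[(a)] An energy of the form
$\varphi_k-\alpha_k\varphi_{k-1}+(\text{residual term})$ is shown to decrease.
This uses the assumption that $(\alpha_k)_{k\geq1}$ is nondecreasing.
\item[(b)] Since this energy has no evident sign, a separate argument bounds
$\varphi_k$ from above and thereby the energy from below. The squared residuals
are then summable.
\item[(c)] The summability is fed into a lemma from \cite{alv,aa}, which obtains
the convergence of $\varphi_k$ from a further recursion for the positive part of
$\varphi_k-\varphi_{k-1}$.
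\end{itemize}
We know of no other proof of this particular theorem. For related schemes, the
same stages appear in Alves and Marcavillaca \cite[Theorems 2.4 and 2.5]{am}, who
use a different error criterion, and recently in Le, Mazgouri and Th\'era
\cite[Corollary 4.2 and Theorem 4.3]{lmt}. The most economical version known to
us is that of Maul\'en, Fierro and Peypouquet \cite[Theorem 4]{mfp} for inertial
Krasnosel'ski\u{\i}--Mann iterations. It carries out (b) by contradiction and
retains (a) and (c).

In this note the three stages are replaced by one. The idea is to put the
residual \emph{inside} the positive part. With $d_k$ the squared residual and
$b>0$ a suitable constant, we consider
$$e_k=\max\{\varphi_{k+1}-\varphi_k+bd_k,\,0\}.$$
The definition of $e_k$ and one step of the algorithm give, respectively,
$$\varphi_{k+1}+bd_k\leq\varphi_k+e_k
\qquad\text{and}\qquad e_k\leq\alpha e_{k-1}+ad_k,$$
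where $\alpha$ is the upper bound on the $\alpha_k$ and $a>0$ is another
constant. The parameter condition of \cite{bc} says exactly that
$a<(1-\alpha)b$. Under this condition a weighted sum of the two inequalities
telescopes, and it delivers the conclusions of (b) and (c) at once.

Several ingredients are borrowed. The one-step estimate and its constants are
those of \cite{bc}, although we reach it by a shorter computation. The use of
positive parts goes back to \cite{alv,aa}, the first inequality above is of the
quasi-Fej\'er type studied in \cite{comb}, and the uniqueness of the weak cluster
point is obtained by Opial's argument \cite{opial}. Our contribution is the
choice of $e_k$ and the resulting shortcut. All steps are proved in full.

\section{Preliminaries}

We only need a few definitions, for which \cite{book} may be consulted.
Throughout, $\HH$ is a real Hilbert space, $\N=\{0,1,2,\dots\}$,
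$[t]_+=\max\{t,0\}$, and $\rightharpoonup$ stands for weak convergence. Expanding
the squares shows that for all $p,q,y,z\in\HH$
\begin{equation}\label{four}
2\langle p-q,y-z\rangle=\|p-z\|^2-\|q-z\|^2+\|y-q\|^2-\|y-p\|^2.
\end{equation}

An operator $T:\HH\rightrightarrows\HH$ has \emph{graph}
$\gr T=\{(p,q):q\in Tp\}$ and \emph{set of zeros} $\zer T=\{p:0\in Tp\}$. It is
\emph{monotone} if $\langle p-p',q-q'\rangle\geq0$ whenever $(p,q)$ and $(p',q')$
lie in $\gr T$. It is \emph{maximally monotone} if, in addition, no pair can be
added to $\gr T$ without destroying this property. Its \emph{resolvent} is
$J_T=(\id+T)^{-1}$. For $\varepsilon\geq0$, the
\emph{$\varepsilon$-enlargement} of $T$ (see \cite{bis}) is given by
$$v\in T^{[\varepsilon]}(y)\quad\Longleftrightarrow\quad
\langle y-p,v-q\rangle\geq-\varepsilon\ \ \text{for all }(p,q)\in\gr T.$$

\section{The inertial hybrid proximal-extragradient algorithm}

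Let $T:\HH\rightrightarrows\HH$ be maximally monotone. We study the following
scheme, which is \cite[Algorithm 5]{bc}.

\begin{algorithm}\label{alg}
Let $x^0,x^1,x^2,y^0,y^1,v^1\in\HH$ be arbitrary, let $\underline c>0$, and let
$\alpha,\sigma\geq0$ satisfy
\begin{equation}\label{param}
\alpha(5+4\sigma^2)+\sigma^2<1.
\end{equation}
For $k\geq1$, let $c_k\geq\underline c$ and $\alpha_k\in[0,\alpha]$, and
abbreviate $r^k=c_kv^k+y^k-x^k-\alpha_k(x^k-x^{k-1})$. At each iteration
$k\geq2$:
\begin{itemize}
\item[(i)] find $\varepsilon_k\geq0$, $y^k\in\HH$ and
$v^k\in T^{[\varepsilon_k]}(y^k)$ with
\begin{equation}\label{error}
2c_k\varepsilon_k+\|r^k\|^2+4\alpha_k\|r^{k-1}\|^2
\leq\sigma^2\|y^k-x^k\|^2+4\alpha_k\sigma^2\|y^{k-1}-x^{k-1}\|^2;
\end{equation}
\item[(ii)] set
\begin{equation}\label{update}
x^{k+1}=x^k+\alpha_k(x^k-x^{k-1})-c_kv^k.
\end{equation}
\end{itemize}
\end{algorithm}

\subsection{Relation to other splitting algorithms}

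To indicate the scope of the theorem, we recall from \cite[Section 3.1]{bc} four
instances of Algorithm \ref{alg}. They are not used in the proof. We write
$w^k=x^k+\alpha_k(x^k-x^{k-1})$, so that $v^k=(w^k-x^{k+1})/c_k$.

(i) The case $\alpha=0$ is the hybrid proximal-extragradient algorithm \cite{ss}.

(ii) The case $\sigma=0$ is the inertial proximal point algorithm
$x^{k+1}=J_{c_kT}(w^k)$ of \cite{aa}.

(iii) Let $T=A+B$, with $B$ maximally monotone and $A:\HH\to\HH$ cocoercive with
constant $\gamma>0$. If $c_k\leq2\gamma\sigma^2$, the inertial forward-backward
step $x^{k+1}=J_{c_kB}(w^k-c_kAx^k)$ of \cite{mo} fits the scheme with
$y^k=x^{k+1}$, $r^k=0$ and $\varepsilon_k=\|y^k-x^k\|^2/(4\gamma)$.

(iv) Let $A$ instead be monotone and $\beta$-Lipschitz continuous. If
$\beta c_k\leq\sigma$, the inertial forward-backward-forward step
$y^k=J_{c_kB}(w^k-c_kAx^k)$, $x^{k+1}=y^k+c_k(Ax^k-Ay^k)$ of \cite{bc-fbf} fits
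the scheme with $\varepsilon_k=0$ and $r^k=c_k(Ay^k-Ax^k)$.

\subsection{Convergence analysis}

The following statement is \cite[Theorem 6]{bc}, without the hypotheses made
there that $(\alpha_k)_{k\geq1}$ is nondecreasing and that $\alpha_1=0$ or
$x^1=x^0$.

\begin{theorem}\label{main}
Let $T:\HH\rightrightarrows\HH$ be maximally monotone with
$\zer T\neq\emptyset$. For any sequences produced by Algorithm \ref{alg}:
\begin{itemize}
\item[(i)] the series $\sum_{k\in\N}\|x^{k+1}-x^k\|^2$,
$\sum_{k\in\N}\|x^k-y^k\|^2$, $\sum_{k\geq1}\|v^k\|^2$ and
$\sum_{k\geq2}\varepsilon_k$ converge;
\item[(ii)] $(x^k)_{k\in\N}$ converges weakly to a zero of $T$.
\end{itemize}
\end{theorem}

\begin{proof}
Put $a=3+\alpha+5\sigma^2$ and $b=4+4\sigma^2$, so that \eqref{param} reads
$a<(1-\alpha)b$. Fix $z\in\zer T$ and define
$$\varphi_k=\|x^k-z\|^2,\qquad d_k=\|y^k-x^k\|^2,\qquad
e_k=[\varphi_{k+1}-\varphi_k+bd_k]_+.$$
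Let $k\geq3$. By the definition of $e_k$,
\begin{equation}\label{A}
\varphi_{k+1}+bd_k\leq\varphi_k+e_k.
\end{equation}

Since $(z,0)\in\gr T$, we have $\langle v^k,y^k-z\rangle\geq-\varepsilon_k$,
which by \eqref{update} means that
\begin{equation}\label{mono}
2\langle x^{k+1}-x^k,y^k-z\rangle
\leq2\alpha_k\langle x^k-x^{k-1},y^k-z\rangle+2c_k\varepsilon_k.
\end{equation}
Also by \eqref{update}, $r^j=y^j-x^{j+1}$ for $j\geq2$. Thus
$y^k-x^{k-1}=(y^k-x^k)+(y^{k-1}-x^{k-1})-r^{k-1}$, and two uses of
$\|p+q\|^2\leq2\|p\|^2+2\|q\|^2$ give
\begin{equation}\label{tri}
\|y^k-x^{k-1}\|^2\leq2d_k+4d_{k-1}+4\|r^{k-1}\|^2.
\end{equation}
Rewriting both inner products in \eqref{mono} by \eqref{four}, and then applying
\eqref{tri} and \eqref{error}, we obtain
\begin{align*}
\varphi_{k+1}-\varphi_k+d_k
&\leq\alpha_k\big(\varphi_k-\varphi_{k-1}+\|y^k-x^{k-1}\|^2-d_k\big)
 +2c_k\varepsilon_k+\|r^k\|^2\\
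&\leq\alpha_k\big(\varphi_k-\varphi_{k-1}+d_k+4d_{k-1}\big)
 +2c_k\varepsilon_k+\|r^k\|^2+4\alpha_k\|r^{k-1}\|^2\\
&\leq\alpha_k\big(\varphi_k-\varphi_{k-1}+bd_{k-1}\big)+(\alpha_k+\sigma^2)d_k\\
&\leq\alpha e_{k-1}+(\alpha+\sigma^2)d_k.
\end{align*}
Add $(b-1)d_k$ to both sides. As the right-hand side is nonnegative, it follows
that
\begin{equation}\label{B}
e_k\leq\alpha e_{k-1}+ad_k.
\end{equation}

Now choose $\rho$ with $a/b<\rho<1-\alpha$ and set
$E_k=\rho\varphi_k+\alpha e_{k-1}\geq0$. Adding $\rho$ times \eqref{A} to
\eqref{B} yields
\begin{equation}\label{tel}
E_{k+1}+(\rho b-a)\,d_k+(1-\alpha-\rho)\,e_k\leq E_k\qquad\forall k\geq3.
\end{equation}
Both coefficients in parentheses are positive. Hence $(E_k)$ converges,
$\sum_kd_k<+\infty$ and $e_k\to0$. In particular,
$\|x^k-z\|^2=(E_k-\alpha e_{k-1})/\rho$ converges, and this holds for every
$z\in\zer T$.

(i) We have just seen that $(y^k-x^k)$ is square summable. By \eqref{error},
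together with $c_k\geq\underline c$ and $\alpha_k\leq\alpha$, the series
$\sum_k\varepsilon_k$ and $\sum_k\|r^k\|^2$ converge. The identities
$$x^{k+1}-x^k=(y^k-x^k)-r^k,\qquad
c_kv^k=\alpha_k(x^k-x^{k-1})-(x^{k+1}-x^k)\qquad(k\geq2)$$
then show that $(x^{k+1}-x^k)$ and $(v^k)$ are square summable.

(ii) Since $\|x^k-z\|$ converges, $(x^k)$ is bounded. It therefore suffices to
show that its weak sequential cluster points lie in $\zer T$ and coincide. If
$x^{k_n}\rightharpoonup x$, then (i) gives $y^{k_n}\rightharpoonup x$,
$\|v^{k_n}\|\to0$ and $\varepsilon_{k_n}\to0$. For each $(p,q)\in\gr T$ we may
thus pass to the limit in
$\langle y^{k_n}-p,v^{k_n}-q\rangle\geq-\varepsilon_{k_n}$ and get
$\langle x-p,0-q\rangle\geq0$. By maximality, $x\in\zer T$. If $x'$ is any other
cluster point, then $x'\in\zer T$ as well, so the sequence
$$2\langle x^k,x-x'\rangle=\|x^k-x'\|^2-\|x^k-x\|^2+\|x\|^2-\|x'\|^2$$
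converges. Computing its limit along the two subsequences gives
$\langle x,x-x'\rangle=\langle x',x-x'\rangle$, that is, $x=x'$.
\end{proof}

\begin{remark}
Condition \eqref{param} was used only in the form $a<(1-\alpha)b$. Changing $a$
and $b$ therefore gives the conclusions of Theorem \ref{main} for two further
schemes, again for arbitrary $\alpha_k\in[0,\alpha]$ and arbitrary initial data.

(i) In the variant \cite[Algorithm 8]{bc}, the last term on the right-hand side
of \eqref{error} is omitted and \eqref{param} is relaxed to
$5\alpha+\sigma^2<1$. The proof applies verbatim with $a=3+\alpha+\sigma^2$ and
$b=4$.

(ii) For the exact inertial proximal point algorithm one has
$\sigma=\varepsilon_k=0$ and $r^k=0$, so \eqref{tri} improves to
$\|y^k-x^{k-1}\|^2\leq2d_k+2d_{k-1}$. Then \eqref{B} holds with $a=1+\alpha$ and
$b=2$, and the condition becomes $\alpha<1/3$. This is the bound obtained in
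\cite{aa} for nondecreasing parameters. For the exact algorithm, general inertial
parameters have already been treated by Attouch and Cabot \cite{ac}, and we claim
no novelty for the statement in this case.
\end{remark}

\end{document}
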